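# Dynamic Service Provisioning over Finite-Bandwidth Links: The Resource Augmentation Needed to Avoid Reshuffles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service chains of mobile users are placed on a tree of datacenters, and a chain may need more CPU when it runs farther from its user. Cohen, Chiasserini, Giaccone and Scalosub guarantee a feasible placement with CPU augmentation $\rho$, the ratio between the largest permitted demand and the smallest one. They assume that links never saturate, and they allow all $n$ chains to be reshuffled. We determine the augmentation needed when links have finite bandwidth and reshuffles must be avoided, for arbitrary traffic rates and arbitrary demands that are non-decreasing towards the root.

Let $\kappa$ solve $\kappa^\kappa=\rho$. With augmentation below $2\kappa$, even an offline algorithm can be forced to make $\Omega(n)$ migrations per handover. With augmentation $2\kappa+1+\varepsilon$ and room for $6h$ more chains per datacenter, where $h$ is the height, a polynomial-time online algorithm respects every link and makes polylogarithmically many amortized migrations for fixed $h,\rho,\varepsilon$. If every chain may run at the root, $2\kappa+\varepsilon$ suffices, so the threshold is exactly $2\kappa$. For symmetric traffic, $\kappa$ replaces $2\kappa$, and a polynomial lower bound survives any constant over-provisioning of the links.

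## I. Introduction

An edge-cloud orchestrator decides where each service chain runs on the path from its user to the cloud. A higher placement leaves less time for computation, so it requires at least as much CPU. It also sends the chain's traffic over more links. Since users move, these decisions must be revised continually.

Cohen et al. [1] handle this problem through resource augmentation. If the requests fit the nominal CPU capacities, their Bottom-Up (BU) algorithm places them in capacities that are $\rho$ times larger. This guarantee leaves out two things. First, link bandwidth is assumed to be ample. Second, migrations are not bounded: when placing only the new and critical chains fails, all chains are placed anew. Such *reshuffles* dominate the migration cost in the experiments of [1] when capacity is tight.

For the static problem of [1], classical rounding [2] replaces $\rho$ by $2$, so the dependence on $\rho$ might look like an artifact of BU. In this work we show that it is unavoidable once bandwidth is finite and reshuffles are ruled out. The right quantity is the solution $\kappa\ge1$ of

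$$\kappa^\kappa=\rho,\qquad\text{that is,}\qquad \kappa=(1+o(1))\frac{\ln\rho}{\ln\ln\rho}.$$

Our contributions are the following.

- We show that augmentation below $2\kappa$ forces $\Omega(n)$ migrations per handover on a fixed tree, even with full knowledge of the future. The instances use general non-decreasing demands, and widely varying rates and capacities. Below $2\lfloor\kappa\rfloor$, the M/M/1 demands of [1] suffice.
- For symmetric traffic, we show that augmentation below $\kappa$ forces $n^{\Omega(1)}$ migrations per event even if all links are enlarged by any constant factor.
- We prove that augmentation $\kappa$, plus an additive rounding term, suffices to match the minimum possible traffic on *all* links simultaneously, in one direction and with delay limits relaxed.
- We derive an online algorithm whose amortized number of migrations is polylogarithmic on trees of fixed height. Apart from $\varepsilon$ and the additive term, it matches the lower bounds when all chains may run at the root or all demands are equal. Otherwise its augmentation is higher by at most 1.

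Sec. II presents the model and Sec. III the problem. Sec. IV outlines the results. Sec. V proves the lower bounds, Sec. VI the simultaneous traffic guarantee, and Sec. VII the dynamic guarantee. Sec. VIII reviews related work, and Sec. IX concludes.

## II. Modeling the edge-cloud architecture

### A. Network model

The datacenters form a rooted tree with at most $h$ datacenters on any leaf-to-root path. Datacenter $s$ has CPU capacity $C_s$ and subtree $\mathcal T(s)$. The link $e_s$ joins $s$ to its parent, and has a bandwidth in each direction.

### B. Service chains

Chain $u$ has a point of access (PoA) at a leaf, a path $\mathcal P_u$ from that leaf to the root, and positive uplink and downlink rates. In [1] these rates are $\lambda^u_1$ and $\lambda^u_{h_u+1}$.

The allocation algorithm GFA of [1] computes the delay-feasible datacenters $\mathcal S_u$ and the least total CPU demand $\mu^{u,s}$ on each of them. We keep the following properties of its output, scaling the smallest demand to 1:

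1. $\mathcal S_u$ is a nonempty initial segment of $\mathcal P_u$;
2. $\mu^{u,s}$ is non-decreasing along $\mathcal S_u$;
3. all demands lie in $[1,\rho]$, and all capacities are at least $\rho$.

Any real demands with these properties are allowed. A chain is *cloud-eligible* if $\mathcal S_u=\mathcal P_u$. Traffic is *symmetric* if the two rates of every chain are equal. We set $d=1$ when discussing symmetric traffic, and $d=2$ for general traffic.

## III. The deployment and migration problem with finite bandwidth

**Constraints.** A placement assigns each chain $u$ to a datacenter in $\mathcal S_u$. The chain *crosses* the links between its PoA and that datacenter, and adds its rates to their traffic. A placement is *$(R,\beta)$-feasible* if every $s$ has CPU load at most $RC_s+\beta$ and no link exceeds its bandwidth in either direction. It is *feasible* if it is $(1,0)$-feasible. As in [1], only CPU is augmented.

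**Events.** An event is the arrival or departure of one chain, or its handover to another PoA. A sequence is *admissible* if a feasible placement exists at all times. At most $n\ge 2$ chains are present at once.

**Objective.** The orchestrator must hold an $(R,\beta)$-feasible placement after every event of an admissible sequence. We count the *migrations*: changes of datacenter by chains other than the subject of the event. All bounds are amortized over events.

## IV. Solution overview and main results

The table summarizes Theorems 3 and 14 and Proposition 5. The lower bounds hold for every constant $\beta$. The upper bounds use $\beta=6h\rho$ and treat $h,\rho,R$ as constants.

| Chains | $\Omega(n)$ migrations per event | $\mathrm{polylog}(n)$ migrations per event |
|---|---|---|
| Cloud-eligible | $R<d\kappa$ | $R>d\kappa$ |
| General, $\rho=1$ | $R<d+1$ | $R>d+1$ |
| General | $R<d\kappa$ | $R>d\kappa+1$ |

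For example, $\rho=4,27,256$ gives $\kappa=2,3,4$.

### A. Forcing reshuffles

A few high-rate users can take up almost all the bandwidth of any chosen link. An orchestrator that cannot afford a reshuffle must therefore keep the other chains' traffic low on all such links at once. Sec. V builds an instance in which each link can be relieved separately, but relieving all of them requires augmentation close to $d\kappa$.

### B. Relieving all links at once

Sec. VI shows by duality that no instance is worse. The main step distributes the dual price of each datacenter among the links above it, at a total cost of exactly $\kappa$ times that price.

### C. Limiting migrations

Sec. VII shows that, after a batch of events, it is enough to re-solve a set of datacenters whose total capacity is proportional to the batch size. The other datacenters absorb the side effects in a small reserve.

## V. Lower bounds on the resource augmentation

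### A. Preliminaries

Fix $R<d\kappa$. Choose positive integers $L\ge Y$ such that $r=L/Y$ satisfies $R/d<r\le\kappa$. Put $g=r^{1/Y}$, so that $g^L=r^r\le\rho$. Choose $\delta>0$ and an integer $N\ge L$ with

$$d(N-L+1)(r-\delta)>R(N+1).\tag{1}$$

A *ladder of scale $Z$* is the path $s_0,t_0,s_1,t_1,\dots,s_N,t_N,s_{N+1}$, listed upwards, with one leaf attached to each of these datacenters. The leaves and the *relays* $t_j$ have capacity $\rho$. For $j\le N$, datacenter $s_j$ has capacity $Zg^j+\Gamma$, where $\Gamma\ge(N+1)\rho$ is a constant. *Link $k$* is the link from $t_k$ to $s_{k+1}$.

For $L\le k\le N$, *class $k$* consists of $\lfloor rZg^{k-L}\rfloor$ cloud-eligible chains whose PoA is the leaf of $s_{k-L}$. Their demand on $s_j$ is $\min\{g^{j-k+L},g^L\}$. On a leaf or relay, it equals the demand on the next $s_j$ above.

There are $d$ copies of every class. Together they contain at most $cZ$ chains, for an integer $c$ independent of $Z$. The root $s_{N+1}$ has capacity $\rho cZ+\Gamma$, so it can host them all. Asymptotic notation refers to $Z\to\infty$.

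The *volume* of a load on $s_j$ is that load divided by $Zg^j$. A chain of class $k$ has the same volume, $g^{L-k}/Z\le 1/Z$, on each of $s_{k-L},\dots,s_k$. The whole class has volume between $r-1/Z$ and $r$ there.

The first lemma shows that any single link can be relieved without augmentation.

**Lemma 1.** *For every $e\in\{L,\dots,N\}$, one copy of classes $L,\dots,e$ fits on $s_0,\dots,s_e$.*

*Proof.* We first place the chains fractionally, without using $\Gamma$.

Consider the existing classes among $k=e-Y+i$, $1\le i\le Y$. Associate class $k$ with the interval $((i-1)r,ir]$. For $1\le i'\le L$, associate the index $e-Y-L+i'$ with $(i'-1,i']$. Distribute each class among the datacenters in proportion to the overlaps of these intervals. A positive overlap implies $i'\ge i$, so class $k$ uses only indices between $k-L$ and $e-Y$. Each of these datacenters receives volume at most 1.

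For each class $k\le e-Y$, put up to $Zg^{k-L}$ chains on $s_{k-L}$, which is still empty. The remaining chains of these classes have total demand at most

$$(r-1)Z\sum_{k=L}^{e-Y}g^k=Z\sum_{k=L}^{e-Y}\bigl(g^{k+Y}-g^k\bigr)\le Z\sum_{j=e-Y+1}^{e}g^j .$$

They therefore fit on $s_{e-Y+1},\dots,s_e$, which lie on all their paths and are also empty.

Rounding up the share of each class on each datacenter adds at most $(N+1)\rho\le\Gamma$ to any load. ∎

The second lemma shows that augmentation $R$ cannot relieve all links together.

**Lemma 2.** *Suppose that each $s_j$, $j\le N$, has load at most $RZg^j+o(Z)$, and that the other datacenters below $s_{N+1}$ host $o(Z)$ chains in total. For large $Z$, some copy of some class $k$ has at least $\delta Z$ chains crossing link $k$.*

*Proof.* Otherwise, each of the $d(N-L+1)$ class copies puts volume at least $r-\delta-o(1)$ on $s_0,\dots,s_N$. These datacenters hold volume at most $R(N+1)+o(1)$, contradicting (1). ∎

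### B. Forcing a linear number of migrations

**Theorem 3.** *Let $\rho\ge1$, $R<d\kappa$ and $\beta\ge0$. There is a fixed tree on which, for arbitrarily large $n$, one can choose capacities, bandwidths, $n$ cloud-eligible chains and a periodic admissible sequence of handovers such that every sequence of $(R,\beta)$-feasible placements makes $\Omega(n)$ migrations per handover.*

*Proof.* Take a ladder, and set

$$K_0=2(R\rho+\beta),\quad W=\lceil 2(c+K_0)/\delta\rceil,\quad K=2cW^{N+1},\quad \Gamma=(N+1)\rho+2K.$$

If $d=2$, associate one copy of the classes with each direction. Class $k$ has rate $W^{N+1-k}$ in its own direction and rate 1 in the other. For each direction, add $K$ *probes*: cloud-eligible chains of demand 1, with rate $Z$ in that direction and rate 1 in the other. If $d=1$, there is one set of probes, and every chain has its larger rate in both directions.

For $L\le k\le N$, link $k$ has bandwidth $KZ+cZW^{N-k}$ in each direction. All other links have ample bandwidth.

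The probes start at the leaf of the root. A *test* of link $k$ in a given direction hands the $K$ probes of that direction over to the leaf of $t_k$, one by one, and then hands them back. One period performs every test once, so it consists of $O(1)$ handovers.

*Admissibility.* During a test, place classes $L,\dots,k$ of the tested direction by Lemma 1. Put the displaced probes on $s_{k+1}$ and everything else on the root. In the tested direction, link $k$ carries at most $KZ$ from probes and at most $cZW^{N-k}$ from other chains. Every other limited link or direction carries at most $cZW^{N+1}+K\le KZ$.

*Migrations.* At the start of a period, Lemma 2 gives a copy of a class $k$ with $\delta Z$ chains crossing link $k$. Consider the middle of the corresponding test. At most $K_0$ probes fit on $t_k$ and its leaf, and all the others cross link $k$. The number of chains of that class copy that can still cross is therefore at most

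$$\frac{cZW^{N-k}+K_0Z}{W^{N+1-k}}\le\frac{(c+K_0)Z}{W}\le\frac{\delta Z}{2}.$$

Hence every period contains at least $\delta Z/2=\Omega(n)$ migrations. ∎

We next show that the queueing model of [1] produces such demands. In particular, nothing is lost when $\kappa$ is an integer.

**Proposition 4.** *For $R<d\lfloor\kappa\rfloor$, Theorem 3 holds with single-VM chains whose demands are those computed by GFA in the M/M/1 model of [1], for suitable link delays.*

*Proof.* Take $r=L=g=m=\lfloor\kappa\rfloor$ and $Y=1$. Redefine class $k$ as a union of $m$ groups. Group $i\in\{1,\dots,m\}$ has $Zm^{k-i}$ chains entering at the leaf of $s_{k-i}$. Their demand is 1 up to $s_{k-i}$, and $m^i$ above it.

For Lemma 1, put every group of class $e$, and group $m$ of every earlier class, on the $s_j$ at which it enters. The other groups need at most $(m-1)Z\sum_{0\le k<e}m^k\le Zm^e$, so they fit on $s_e$. For Lemma 2, a chain of group $i$ has volume at least $m^{i-k}/Z$ on any $s_j$ with $j\le k$. These bounds are at most $1/Z$ each and sum to $m$ over the class. Both lemmas thus remain valid.

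Give the link from $s_j$ to $t_j$ round-trip delay $\tau_j=(8\rho^2)^{-j}$. Give all other links total delay below $\tau_N/(4\rho^2)$.

Consider a chain entering at $s_j$ with upper demand $\mu\ge2$. In the notation of [1], choose $\theta\lambda=1/2$ and $\gamma\theta=\tau_j/2$. Its computational delay with $x$ CPU units is then $D(x)=\tau_j/(2x-1)$. Set its target delay to $D(\mu)$ plus its network delay at the root.

Up to $s_j$, at least $\tau_j=D(1)$ is left for computation, so one unit suffices. Above $s_j$, the time left is at least $D(\mu)$ and less than $D(\mu)+\tau_j/(2\rho^2)<D(\mu-1)$, so exactly $\mu$ units are needed. Chains of constant demand 1 simply receive a large target delay. ∎

For identical demands, where BU needs no augmentation, delay limits raise the bound by one.

**Proposition 5.** *For $\rho=1$, the conclusion of Theorem 3 holds for every $R<d+1$ if chains need not be cloud-eligible.*

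*Proof.* Below a large root, put a hub of capacity $Z+\Gamma$ with $M$ branches. Going upwards, a branch consists of a leaf, a datacenter of capacity $Z$, and a relay. The root and each relay have an additional leaf for probes.

Each branch has $Z$ cloud-eligible *heavy* chains for each of the $d$ directions, with rates $W$ and 1 as before. It also has $Z$ *tight* chains, with both rates 1, that cannot go above the hub.

To relieve a relay-to-hub link in one direction, put the corresponding heavy chains on the branch's datacenter and the branch's tight chains on the hub. Keep the other tight chains in their own branches, and put the other heavy chains on the root. The link then carries at most $2Z$ in that direction. This replaces Lemma 1.

If fewer than $\delta Z$ chains of every heavy group cross their relay-to-hub link, then

$$(d+1-d\delta)MZ\le R(M+1)Z+o(Z).$$

This is false for small $\delta$ and large $M$, which replaces Lemma 2. The proof of Theorem 3 now applies to the relay-to-hub links, with $c=3M$, $K=2cW$, $\Gamma=2K$ and bandwidth $KZ+cZ$. ∎

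### C. Over-provisioned links

For symmetric traffic, additional bandwidth does not lower the threshold for avoiding polynomially many migrations. We nest ladders on separate time scales, an idea taken from the lower bound in [3].

**Theorem 6.** *Let $R<\kappa$, $\beta\ge0$ and $B\ge1$, and allow the orchestrator to use $B$ times the bandwidth of every link. There are admissible sequences of arrivals and departures of symmetric, cloud-eligible chains, on a fixed tree, that force $n^{\Omega(1)}$ migrations per event. The tree and the exponent depend on $\rho,R,B$.*

*Proof.* Use ladders with $d=1$ and no probes. Set $W=\lceil4cB/\delta\rceil$. Links $L,\dots,N$ have bandwidth 1, and the others are ample. In a ladder of scale $Z'$, class $k$ has rate $W^{-k}/(2cZ')$. The ladder's total rate is at most $1/2$. Applying Lemma 1 with $e=k$, and putting later classes on the ladder's root, leaves at most $a_k=W^{-k-1}/2$ on link $k$.

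*The tree.* Start with a ladder of *debt* 0. Whenever a ladder has debt $\sigma$ and $\sigma+a_k\le1/2$, replace its link $k$ by an inner ladder of debt $\sigma+a_k$. The inner ladder is joined to $t_k$ and $s_{k+1}$ by ample links. Outer chains have their $s_{k+1}$-demand throughout it. Inner chains keep demand $g^L$ above their own root.

The nesting depth is at most $D=W^{N+1}$. A ladder at depth $i\ge0$ has scale $Z_i=Z^{D+1-i}$.

*The sequence.* A *round* of a ladder treats its immediate inner ladders in turn. For each of them, its chains arrive, $Z$ of its rounds are performed, and its chains depart. A ladder without inner ladders has empty rounds. By induction, a round at depth $i<D$ has $O(Z_{i+1})$ events. The full sequence populates the outermost ladder and repeats its round.

*Admissibility.* At any time, the populated ladders are nested. Put the chains of the innermost one on its root. In each of the others, relieve the link that contains the next. Outer traffic through a populated ladder is then at most its debt, so each limited link carries at most $1/2+1/2$.

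*Migrations.* Call a round at depth $i$ *quiet* if it contains at most $\delta Z_i/2$ migrations. Lemma 2 applies at its start, because the inner ladders have total capacity $o(Z_i)$. Hence, for some $k$, at least $\delta Z_i/2$ chains of class $k$ cross link $k$ throughout a quiet round. Their rate is at least $\delta W^{-k}/(4c)\ge2Ba_k$.

If link $k$ was replaced, one of the $Z$ rounds of its inner ladder is also quiet. Starting from a quiet outermost round and descending, we reach an unreplaced link that carries at least $2B(\sigma+a_k)>B$, a contradiction.

Thus every outermost round has $\Omega(Z_0)$ migrations and $O(Z_1)$ events. The ratio is $\Omega(Z)=\Omega(n^{1/(D+1)})$. ∎

## VI. Minimizing the traffic on all links simultaneously

### A. Preliminaries

Fix one direction, and let $\lambda_u$ be the rate of $u$ in it. In the *relaxed instance*, chain $u$ may use all of $\mathcal P_u$, keeping its last demand above $\mathcal S_u$. It may also use a sink $\bot$ of unlimited capacity, joined to the root by one more link.

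Let $b_s(\mathbf x)$ be the traffic on $e_s$ under placement $\mathbf x$. For a set of chains $\mathcal U$, let $b_s^*(\mathcal U,\alpha)$ be the minimum of $b_s$ over fractional relaxed placements whose load on every $v$ is at most $\alpha C_v$. Different links may have different minimizers.

Put $a=1/(1+\ln\kappa)$, and define on $(0,1]$

$$F(t)=a\cdot\max\bigl\{\kappa,\ \min\{1/t,\ \rho\kappa\}\bigr\}.$$

Since $\ln\rho=\kappa\ln\kappa$,

$$\int_0^1F(t)\,dt=a(\kappa+\ln\rho)=\kappa,\qquad a\int_0^1\min\{1/t,\kappa\}\,dt=1.\tag{2}$$

We also use a standard smoothing from isotonic regression [4]. Take widths $w_j,\dots,w_l>0$ and masses $\nu(j),\dots,\nu(l)\ge0$. Draw the polygonal line whose $i$-th segment has width $w_i$ and rise $\nu(i)$. Let $\bar\nu(i)$ be the slope of its least concave majorant over segment $i$. Then $\bar\nu$ is non-increasing, and

$$\bar\nu(i)=\min_{j\le i_1\le i}\ \max_{i\le i_2\le l}\ \frac{\nu(i_1)+\dots+\nu(i_2)}{w_{i_1}+\dots+w_{i_2}}.\tag{3}$$

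The majorant touches the line at both ends and at every corner. Therefore

$$\sum_{i\ge k}w_i\bar\nu(i)=\sum_{i\ge k}\nu(i)\qquad\text{if }k=j,\ k=l+1,\text{ or }\bar\nu(k)<\bar\nu(k-1).\tag{4}$$

### B. Performance analysis

The next lemma converts prices for the simultaneous problem into separate prices for each link.

**Lemma 7.** *Let $\pi_s,w_s>0$ for every datacenter $s$. For a chain $u$, let $V_u$ be the minimum, over $v\in\mathcal P_u\cup\{\bot\}$, of $\mu^{u,v}\pi_v$ (zero for $\bot$) plus $\lambda_u$ times the sum of $w_s$ over the links $e_s$ crossed to reach $v$. There are numbers $\varphi_v(s)\ge0$, for $v\in\mathcal T(s)$, such that*

$$\sum_{s:\,v\in\mathcal T(s)}w_s\varphi_v(s)=\kappa\pi_v\quad\text{for every }v,\tag{5}$$

$$\sum_{s\in\mathcal P_u}w_s\min\Bigl\{\lambda_u,\ \min_{v\in\mathcal P_u\cap\mathcal T(s)}\mu^{u,v}\varphi_v(s)\Bigr\}\ge V_u\quad\text{for every }u.\tag{6}$$

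*Proof.* Number a leaf-to-root path $0,\dots,l$, and put $\pi_{l+1}=0$. For $j\le i\le l$, define

$$I_j(i)=\bigl[\pi_{i+1},\ \min\{\pi_j,\dots,\pi_i\}\bigr),\qquad \nu_j(i)=\int_{I_j(i)}F(y/\pi_j)\,dy,$$

where the interval may be empty. Set $\varphi_j=\bar\nu_j$. This depends only on datacenter $j$ and its ancestors, so it is well defined on the tree. For fixed $j$, the intervals $I_j(i)$ partition $[0,\pi_j)$. Hence (2) and (4) give (5).

Now fix a chain on this path, with rate $\lambda$, demands $\mu_0\le\dots\le\mu_l$ and value $V$. Define

$$\nu(i)=\int_{I_0(i)}\min_{j\le i}\mu_jF(y/\pi_j)\,dy .$$

For $j\le i$ we have $I_0(i)\subseteq I_j(i)$, so $\mu_j\nu_j(i)\ge\nu(i)$. Formula (3) is monotone in the masses, and restricting the range of $i_1$ can only increase it. Thus $\mu_j\varphi_j(i)\ge\bar\nu(i)$ whenever $j\le i$.

Let $k$ be the first index with $\bar\nu(k)\le\lambda$, or $l+1$ if there is none. Put $z=w_0+\dots+w_{k-1}$. By (4), the left side of (6) is at least

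$$\sum_i w_i\min\{\lambda,\bar\nu(i)\}=\lambda z+\sum_{i\ge k}\nu(i).$$

It remains to show that $\sum_{i\ge k}\nu(i)\ge Q$, where $Q=V-\lambda z$. We may assume $Q>0$. Then $k\le l$, because $\bot$ is one of the options defining $V$.

By the definition of $V$, every $j\le k$ satisfies $\mu_j\pi_j\ge Q$. Let $P=\min\{\pi_0,\dots,\pi_k\}$. Applying this inequality where $P$ is attained gives $\rho\ge\mu_k\ge Q/P$. For $0<y<\pi_j$, consider two cases.

*Case 1: $j\le k$.* Then

$$\mu_jF(y/\pi_j)\ge a\min\{\mu_j\pi_j/y,\ \rho\kappa\}\ge aQ\min\{1/y,\ \kappa/P\}.$$

*Case 2: $j>k$.* Then $\mu_jF(y/\pi_j)\ge a\kappa\mu_k\ge aQ\kappa/P$, so the same lower bound holds.

The intervals $I_0(i)$ with $i\ge k$ partition $[0,P)$. By (2),

$$\sum_{i\ge k}\nu(i)\ge aQ\int_0^P\min\{1/y,\ \kappa/P\}\,dy=Q.\qquad∎$$

To obtain integral placements, we use the extreme-point argument of [2].

**Lemma 8.** *A fractional placement can be made integral in polynomial time without increasing any $b_s$. Loads increase only at leaves, by at most $2h\rho$. Every chain ends at its PoA or at a position it used fractionally.*

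*Proof.* Treat the chains of each leaf separately. Consider their fractional placements, on the same support, that do not increase their total contribution to any CPU load or any $b_s$. Apart from non-negativity, this polytope has one equation per chain and at most $2h$ inequalities. At a vertex, at most $2h$ chains are therefore split. Move these chains to the leaf. ∎

Combining the two lemmas gives the main result of this section.

**Theorem 9.** *For every $\mathcal U$ and $\alpha>0$, one can compute in polynomial time an integral relaxed placement $\mathbf x$ with loads at most $\kappa\alpha C_s+2h\rho$ and with $b_s(\mathbf x)\le b_s^*(\mathcal U,\alpha)$ for all $s$.*

*Proof.* By Lemma 8, it suffices to find a fractional placement with loads at most $\kappa\alpha C_s$ and traffic at most $b_s^*$. If none exists, Farkas' lemma gives multipliers $\pi,w\ge0$ with

$$\sum_uV_u>\kappa\alpha\sum_v\pi_vC_v+\sum_sw_sb_s^*.\tag{7}$$

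By continuity, we may take all multipliers positive. Let $\varphi$ be given by Lemma 7.

In a placement attaining $b_s^*$, every fraction of a chain from $\mathcal T(s)$ either crosses $e_s$ or is placed in $\mathcal T(s)$. Hence

$$b_s^*+\alpha\sum_{v\in\mathcal T(s)}\varphi_v(s)C_v\ \ge\sum_{u:\,s\in\mathcal P_u}\min\Bigl\{\lambda_u,\ \min_{v\in\mathcal P_u\cap\mathcal T(s)}\mu^{u,v}\varphi_v(s)\Bigr\}.$$

Multiply by $w_s$ and sum over $s$. By (5) and (6), the result contradicts (7). ∎

*Run-time analysis.* One linear program per link gives the values $b_s^*$. One more minimizes the CPU augmentation subject to these traffic bounds. Rounding takes one program per leaf.

Given several placements, their *merge* puts each chain at the lowest of its positions. The merge has load at most the sum of their loads. On every link, its traffic is no larger than in any of them. It respects the sets $\mathcal S_u$ if one of them does.

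Merging yields a consequence for the unmodified model of [1], where links are ample but have prices.

**Corollary 10.** *Suppose links are ample. Every feasible instance has a $(d\kappa+1,6h\rho)$-feasible placement whose bandwidth cost, under every choice of non-negative link prices, is at most that of every feasible placement. For cloud-eligible chains, $d\kappa$ suffices. For $R<d\kappa$ and any constant $\beta$, no such guarantee holds even within a constant factor.*

*Proof.* Merge a feasible placement with the $d$ placements of Theorem 9 for $\alpha=1$. If all chains are cloud-eligible, then $b^*_s=0$ on the link to $\bot$. Since rates are positive, no chain uses $\bot$, and the feasible placement can be omitted.

For the converse, use the ladder of Theorem 3 without probes, with $W$ arbitrarily large. By Lemma 2, some link $k$ carries at least $\delta ZW^{N+1-k}$ in some direction. By Lemma 1, a feasible placement puts at most $cZW^{N-k}$ there. Charge only for that link and direction. ∎

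## VII. Algorithmic solution to the dynamic problem

### A. Updating a placement

We compare traffic with an optimum that has slightly more CPU. This margin keeps the comparison valid when a few chains depart.

**Definition 11.** An integral relaxed placement $\mathbf x$ of $\mathcal U$ is *$(\alpha,R)$-good* if, for all $s$, its load on $s$ is at most $RC_s+2h\rho$ and $b_s(\mathbf x)\le b_s^*(\mathcal U,\alpha)$.

**Lemma 12.** *Let $\eta>0$, $1+\eta\le\alpha\le2$ and $R\ge\kappa\alpha$. Put $\Lambda=R+4h$ and $\Phi=1+\rho\Lambda/\eta$. Let $\mathbf x$ be $(\alpha,R)$-good for $\mathcal U$, and let $\mathcal U'$ differ from $\mathcal U$ in $\Delta$ chains. In polynomial time, one can find an $(\alpha-\eta,R+\eta)$-good placement $\mathbf x'$ of $\mathcal U'$ in which at most $2\Phi^{h(h+1)/2}\Delta$ chains are new or have moved.*

*Proof.* Put $\alpha'=\alpha-\eta$, and let $\mathbf y^s$ attain $b_s^*(\mathcal U',\alpha')$. Define the *presence* of chain $u$ at datacenter $v$ as

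$$x_{uv}+\sum_{s:\,v\in\mathcal T(s)}y^s_{uv}.$$

Since demands are at least 1 and $C_v\ge\rho$, the total presence at $v$ is at most $\Lambda C_v$.

*Choosing the datacenters to re-solve.* We label datacenters *open* or *closed*, from the root downwards. The *run above $v$* is the maximal sequence of consecutive open ancestors starting at its parent; it may be empty. Define:

- $q_v$, the total presence on this run of chains whose PoA is in $\mathcal T(v)$;
- $n_v$, the number of added or removed chains whose PoA is in $\mathcal T(v)$;
- $X_v=q_v+D_\ell n_v$, where $\ell$ is the height of $v$ (1 for a leaf) and $D_\ell=\Phi^{\ell(\ell-1)/2}$.

Declare $v$ open if $\rho X_v>\eta C_v$.

Let $\Psi_v$ be the total capacity of the open datacenters in $\mathcal T(v)$. We claim that

$$\Lambda\Psi_v\le(\Phi^\ell-1)X_v,\qquad\text{and, if $v$ is closed,}\qquad n_v+\Lambda\Psi_v\le D_\ell n_v.\tag{8}$$

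We use induction on $\ell$. If $v$ is open, then $\Lambda C_v\le(\Phi-1)X_v$. The $X$-values of its children sum to at most $X_v+\Lambda C_v\le\Phi X_v$. Thus

$$\Lambda\Psi_v\le(\Phi-1)X_v+(\Phi^{\ell-1}-1)\Phi X_v=(\Phi^\ell-1)X_v.$$

If $v$ is a closed leaf, then $\Psi_v=0$. If $v$ is any other closed datacenter, its children have $q=0$. Hence $\Lambda\Psi_v\le(\Phi^{\ell-1}-1)D_{\ell-1}n_v$, which implies both parts of (8).

*The new placement.* For each connected component of open datacenters, apply Theorem 9 with parameter $\alpha'$ to that tree and to the chains of $\mathcal U'$ whose PoA lies in it. Chains placed inside the component take these positions.

Every other chain either has a closed PoA or was sent to its component's sink. It is handled as follows.

1. If $\mathbf x$ has it on a closed datacenter or on $\bot$, it stays there.
2. If $\mathbf x$ has it on an open datacenter, with a closed one earlier on its path, it moves down to the last such closed datacenter.
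3. Otherwise, it is new or $\mathbf x$ has it in its PoA's component. It goes to the first closed datacenter on its path, or to $\bot$ if there is none.

*Loads and moves.* Open datacenters receive chains only from Theorem 9, so their loads are within the bound. A closed $v$ receives at most $q_v$ chains by rule 2, and at most $n_v+\Lambda\Psi_v$ by rule 3. By (8), its load grows by at most $\rho X_v\le\eta C_v$.

A chain that moves is on an open datacenter in $\mathbf x$ or in $\mathbf x'$. Thus at most $\Delta+2\Lambda\Psi_{\rm root}\le2\Phi^hD_h\Delta$ chains are new or have moved.

*Traffic above a closed datacenter.* Let $v$ be closed. Every chain crossing $e_v$ in $\mathbf x'$ also crosses it in $\mathbf x$, so $b_v(\mathbf x')\le b_v^*(\mathcal U,\alpha)$.

Let $s$ be $v$ itself or a member of the run above $v$. Restrict $\mathbf y^s$ to the surviving chains of $\mathcal U$ from $\mathcal T(v)$. Move to $v$ all fractions placed strictly above $v$ but not above $s$. Also put the removed chains from $\mathcal T(v)$ on $v$, and send all chains from outside $\mathcal T(v)$ to $\bot$.

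The load on $v$ grows by at most $\rho(q_v+n_v)\le\eta C_v$. The result is therefore a candidate in the definition of $b_v^*(\mathcal U,\alpha)$, and

$$b_v(\mathbf x')\ \le\ \text{the traffic on $e_s$, under $\mathbf y^s$, of the chains from $\mathcal T(v)$}.\tag{9}$$

Taking $s=v$ gives $b_v(\mathbf x')\le b_v^*(\mathcal U',\alpha')$.

*Traffic above an open datacenter.* Let $s$ be open. Partition the chains from $\mathcal T(s)$ according to the last closed datacenter $v$ on their way to $s$, with one more part for those that meet none.

By (9), each part of the first kind puts no more traffic on $e_s$ in $\mathbf x'$ than in $\mathbf y^s$. The last part belongs to the component of $s$. The same comparison holds for it by Theorem 9, since $\mathbf y^s$ induces a fractional relaxed placement of that component's chains. Summing over the parts gives $b_s(\mathbf x')\le b_s^*(\mathcal U',\alpha')$. ∎

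The same procedure maintains delay feasibility.

**Lemma 13.** *Let $R\ge1$ and $\eta>0$. Suppose that $\mathbf x$ respects the sets $\mathcal S_u$ and has loads at most $RC_s+2h\rho$, and that $\mathcal U'$ has a feasible placement. Within the bounds on time and moves of Lemma 12, one can place $\mathcal U'$ respecting the sets $\mathcal S_u$, with loads at most $(R+\eta)C_s+2h\rho$.*

*Proof.* By linear programming and Lemma 8, find an integral placement $\mathbf y$ of $\mathcal U'$ that respects the sets $\mathcal S_u$ and has loads at most $C_s+2h\rho$. Label the datacenters as above, defining presence by $\mathbf x$ alone.

A chain follows $\mathbf y$ if its PoA is open and $\mathbf y$ places it in the PoA's component. The other chains follow rules 1–3. Rules 1 and 2 never move a chain upwards. In rule 3, the first closed datacenter exists and is no higher than the chain's position in $\mathbf y$. Thus all positions are delay-feasible. The analysis of loads and moves is unchanged. ∎

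### B. The online algorithm

The algorithm keeps one *track* of good placements for each of the $d$ directions, and one track of delay-feasible placements. A handover counts as the departure of one chain and the arrival of a new one. Updates follow the binary schedule of Bentley and Saxe [5].

> **Algorithm 1.** Set $J=\lceil\log_2n\rceil$ and $\eta=\varepsilon/(5\kappa J)$. Work in phases of $2^J$ events.
>
> 1. At the start of a phase, compute $\mathbf x_0$ in each track from scratch. Use Theorem 9 with $\alpha=1+J\eta$ for the directions, and a rounded linear program for delay feasibility.
> 2. After event $t<2^J$ of the phase, let $2^i$ be the largest power of two dividing $t$. In each track, obtain $\mathbf x_t$ from the stored $\mathbf x_{t-2^i}$ by Lemma 12 or Lemma 13.
> 3. Deploy the merge of the tracks.

**Theorem 14.** *Let $0<\varepsilon\le1$. On every admissible sequence, Algorithm 1 maintains a $(d\kappa+1+\varepsilon,\ 6h\rho)$-feasible placement. It is deterministic, takes polynomial time per event, and makes $(2\rho h\log_2 n/\varepsilon)^{O(h^2)}$ amortized migrations per event. If all chains are cloud-eligible, omitting the delay track lowers the augmentation to $d\kappa+\varepsilon$.*

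*Proof.* Each $\mathbf x_t$ is obtained from $\mathbf x_0$ by at most $J$ updates. A direction track therefore keeps $\alpha\ge1$, and has augmentation at most

$$\kappa(1+J\eta)+J\eta\le\kappa+2\varepsilon/5.$$

The delay track has augmentation at most $1+\varepsilon/5$. Adding these bounds gives the load of the merge.

In each direction, the merge carries at most $b_s^*(\mathcal U,1)$ on $e_s$. By admissibility, this is within the bandwidth. For cloud-eligible chains, no direction track uses $\bot$, as in Corollary 10, so the delay track is unnecessary.

Both $\mathbf x_t$ and $\mathbf x_{t-1}$ are derived from $\mathbf x_{t-2^i}$, each by updates with total $\Delta\le2^{i+1}$. They therefore differ on $O(2^i\Phi^{h(h+1)/2})$ chains. Among the first $T$ events of a phase, a given $i$ occurs at most $T/2^i$ times. Starting a new phase moves at most $n\le2^J$ chains.

A chain migrates in the merge only if it moves in some track. The amortized number of migrations is thus $O(J\Phi^{h(h+1)/2})$, where $\Phi=O(\rho\kappa(\kappa+h)J/\varepsilon)$ and $\kappa\le\rho$. ∎

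## VIII. Related work

The closest work is [1], from which we take the architecture, the separation of allocation from placement, and the parameter $\rho$. Its distributed successor [6] also constrains CPU but not link traffic. The guarantee of BU has no additive term and is obtained by a much simpler algorithm. Ours additionally covers finite bandwidth and bounds the migrations.

Without link constraints, the static problem is a case of unrelated-machine scheduling, for which [2] and [7] give augmentation 2. With link constraints, solving the linear relaxation and applying the proof of Lemma 8 to both directions gives a $(1,3h\rho)$-feasible placement at any single moment. Our threshold therefore arises from the need to limit migrations.

For dynamic load balancing, Westbrook [8] obtains constant augmentation with logarithmically many reassignments for unit jobs under restricted assignment. Krishnaswamy, Li and Suriyanarayana [3] obtain $2+\varepsilon$ on unrelated machines when jobs only arrive. They also show that, with departures, ratio $R$ requires $n^{\Omega(1/R)}$ reassignments. That bound places no limit on the ratio of job sizes, whereas ours fixes the ratio of CPU demands and locates the threshold as a function of it. Bhattacharya et al. [9] compete with the best offline number of changes under general packing and covering constraints, with all packing constraints slightly relaxed. Our lower bounds apply to that offline benchmark itself.

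Replica placement on trees has been studied with server capacities [10], and with delay and bandwidth constraints [11]. These problems are static and concern which servers to open. Finally, asking one solution to be optimal for many objectives at once goes back at least to earliest arrival flows [12], whose approximation is studied in [13]. Theorem 9 is a statement of this kind, with links in place of time horizons. We know of no earlier tight bound for it.

## IX. Conclusions

With finite link bandwidth, the CPU augmentation needed to avoid reshuffles is governed by $\kappa^\kappa=\rho$. Allowing additive room for $O(h)$ chains per datacenter, the threshold for cloud-eligible chains is exactly $2\kappa$, or $\kappa$ under symmetric traffic. For identical demands with arbitrary delay limits, it is exactly 3, or 2 under symmetric traffic.

Three questions remain open. For $\rho>1$ with arbitrary delay limits, our bounds differ by an additive 1. For over-provisioned links, we have not shown that asymmetric traffic requires $2\kappa$ rather than $\kappa$. Finally, the exponent $O(h^2)$ in the migration bound would have to be reduced for the algorithm to be practical.
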